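\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{microtype}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\Q}{\mathbb Q}
\newcommand{\Z}{\mathbb Z}
\newcommand{\KK}{\mathbb K}

\title[Phase retrieval over the Gaussian rationals]{$3d-2$ vectors, three orthonormal bases, and phase retrieval over the Gaussian rationals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{42C15, 94A12, 81P18}

\begin{document}

\begin{abstract}
For every $d\ge2$ we give $3d-2$ explicit Gaussian-integer vectors whose
intensities determine each signal in $\Q(i)^d$ up to phase, whatever its
height, with a polynomial-time recovery algorithm. The number $3d-2$ is
optimal, and it is the exact answer over every finitely generated field
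of signals, although $\C^d$ requires $4d-O(\log d)$ vectors. We also show
that three Gaussian-rational orthonormal bases suffice: Wright's
three-observable conjecture, false in $\C^d$ for $d\ge3$, is true over
all these fields. More generally, $r+1$ bases detect every matrix of rank
at most $r$. As a consequence, exactly $rd+d'-r$ rank-one measurements
are needed to detect the rational $d\times d'$ matrices of rank at most
$r$, for $r\le d'\le d$. The certificate of injectivity is a congruence at
one prime.
\end{abstract}

\maketitle

\section{Statement}

Let $d\ge2$, and let $K\subset\C$ be a finitely generated field that
contains $i$ and is closed under conjugation. The basic example is
$\Q(i)$; the states prepared by circuits over any fixed finite gate set
also lie in such a $K^d$. Write $\langle a,x\rangle=\sum_k\bar a_kx_k$.
Vectors $a_1,\dots,a_m$ \emph{do phase retrieval in $K^d$} if the
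intensities $|\langle a_j,x\rangle|^2$ determine $xx^*$ among all
$x\in K^d$. Let $m_K(d)$ be the least number of vectors \emph{of $K^d$}
that do so, and define $m_\C(d)$ in the same way.

Finkelstein \cite{Fink} proved $m_\C(d)\ge3d-2$. This is also the number
of independent intensities given by three orthonormal bases, and Wright
had conjectured that three observables determine every pure state (see
\cite{Vogt}). In $\C^d$ neither count is attained once $d\ge3$. Indeed
$m_\C(3)=8$ \cite{CEHV}, $m_\C(4)=11$ \cite{Vinzant,HK}, and
$m_\C(d)\ge4d-2-2\alpha$ for $d>4$, where $\alpha$ is the binary digit
sum of $d-1$ \cite{HMW,WangXu}. Four bases are necessary and sufficient
\cite{CHST,HK}. In dimension six, Kim \cite{Kim} gave nineteen
Gaussian-integer vectors and certified them by showing that a rational
polynomial system has no real solution.

Such a certificate suggests asking how few vectors suffice if only the
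\emph{rational} solutions have to be excluded. It matters here that
measurements and signals come from the same field. With unrestricted
measurement vectors, two bases \cite{Feng}, or even one transcendental
probability \cite{Single}, separate the algebraic states. For $m_K(d)$ we
know of no earlier upper bound other than $m_\C(d)$. We show that
Finkelstein's bound is exact and that Wright's conjecture holds over $K$.

\begin{theorem}\label{thm:main}
Let $p\ge3d-2$ be a prime with $p\equiv1\pmod4$, and write $p=\pi\bar\pi$
in $\Z[i]$. The vectors $a_0,\dots,a_{3d-3}$ with entries
\begin{equation}\label{eq:frame}
a_{s,k}=s^k\Bigl(\bar\pi^3+\pi^3\bigl(p+(d-1-k)s^d\bigr)\Bigr),
\qquad k=0,\dots,d-1\qquad(0^0=1),
\end{equation}
do phase retrieval in $\Q(i)^d$, and $xx^*$ can be computed from the
intensities in time polynomial in $p$ and the bit size of $x$. Given $K$,
they do phase retrieval in $K^d$ for all but finitely many such $p$.
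Moreover $m_K(d)=3d-2$ for every $K$ and $d$.
\end{theorem}

Only the residues of \eqref{eq:frame} modulo $p^3$ are used, and one can
take $p=O(d)$, so entries of size $O(d^3)$ suffice. For $d=6$, the choice
$p=17$, $\pi^3=52+47i$ gives sixteen vectors, whereas $m_\C(6)\ge18$.

\begin{theorem}\label{thm:bases}
Given $K$ and $1\le r\le d$, there are $r+1$ orthonormal bases with entries
in $\Q(i)$ such that no nonzero $Q\in K^{d\times d}$ of rank at most $r$
satisfies $\langle a,Qa\rangle=0$ for all the basis vectors $a$. They can
be chosen arbitrarily close to any prescribed $r+1$ orthonormal bases.

Consequently three orthonormal bases do phase retrieval in $K^d$, and for
$2\rho\le d$ the density matrices in $K^{d\times d}$ of rank at most
$\rho$ are separated by $2\rho+1$ bases. If $d>\rho^2-\rho+1$, they are
not separated by any $2\rho$ orthonormal bases with entries in $K$.
\end{theorem}

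For comparison, the generic count over $\C$ is about $4\rho$ bases
\cite{KW}. The same construction solves the corresponding problem for
arbitrary matrices. Call a family of pairs $(b,a)$ a \emph{hitting set for
rank $r$} if no nonzero matrix $Q$ of rank at most $r$ has $b^\top Qa=0$
for all of them. For $d\times d'$ matrices over an algebraically closed
field the optimal size is $r(d+d'-r)$ \cite{Roth,FS}.

\begin{theorem}\label{thm:hitting}
Let $1\le r\le d'\le d$. Over $\Q$, and over every finitely generated
field of characteristic zero, the smallest hitting set for $d\times d'$
matrices of rank at most $r$ has exactly $rd+d'-r$ elements.
\end{theorem}

These are statements about exact data. For $d\ge3$ the vectors
\eqref{eq:frame} do have ambiguities in $\C^d$, so no uniform stability is
possible. What is proved is that no ambiguity is defined over $K$.

\section{Verification}\label{sec:verification}

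We first prove the lower bounds. We then reduce injectivity to a
$p$-adic condition on polynomials, and check it for the vectors and for
the bases. Reading intensities as values of a polynomial follows
\cite{BH,Kim}. That an extreme diagonal of a low-rank matrix is sparse
is an idea of Roth \cite{Roth}, also used in \cite{FS}; here a valuation
makes the diagonals cyclic, as in the rank-metric codes built from cyclic
field extensions \cite{Gab,ALR}. The main work is to obtain the resulting
tests from few \emph{rank-one} measurements, and then from orthonormal bases.

\subsection*{The lower bounds}
We adapt the linear argument of \cite{Fink}. Let $a_1,\dots,a_m\in K^d$,
where $\rho\le d$ and $m<(2\rho+1)d-\rho^2-\rho$; adding zero vectors, assume
$m\ge d-\rho$. Choose $Y\in K^{d\times\rho}$ of rank $\rho$ with
$Y^*a_j=0$ for $j\le d-\rho$. The matrices $Q=XY^*+YX^*$, with
$X\in K^{d\times\rho}$, form a vector space of dimension $2\rho d-\rho^2$
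over $K\cap\R$. They satisfy $\langle a_j,Qa_j\rangle=0$ for
$j\le d-\rho$, and fewer than $2\rho d-\rho^2$ equations remain. So some
$Q\ne0$ satisfies all $m$ of them. Then $(X+Y)(X+Y)^*$ and $(X-Y)(X-Y)^*$
are distinct and have the same measurements.

For $\rho=1$ this gives $m_K(d)\ge3d-2$. The measurements in an
orthonormal basis sum to the trace, so $2\rho$ bases carry the same
information as $m=2\rho(d-1)+1$ of their vectors. This $m$ is in the
range above when $d>\rho^2-\rho+1$. Dividing the two matrices by their
common trace proves the last claim of Theorem~\ref{thm:bases}.

For Theorem~\ref{thm:hitting}, take fewer than $rd+d'-r$ pairs. Choose an
$r\times d'$ matrix $Y$ of rank $r$ that annihilates $d'-r$ of the
vectors $a$ (all of them, if there are fewer). Fewer than $rd$ equations
$b^\top XYa=0$ remain for the $d\times r$ matrix $X$, so they have a
solution $X\ne0$, and $XY\neq0$ is not detected.

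\subsection*{Reduction to polynomials}
A \emph{$p$-field} is a field $\KK\supset\Q_p$ with a valuation $v$ that
extends the $p$-adic one and has value group $\Z$. A finitely generated
field of characteristic zero embeds in a $p$-field for all but finitely
many $p$. Indeed, it is generated over some purely transcendental field
$\Q(\tau)$ by a root of a monic polynomial over $\Z[\tau]$ with nonzero
discriminant. If $p$ does not divide the discriminant, the $p$-adic Gauss
valuation of $\Q(\tau)$ extends without ramification, and we take the
completion.

Extend $v$ to $\KK[u]$ by
\[
v\Bigl(\sum_h c_hu^h\Bigr)=\min_h\bigl(v(c_h)+h/d\bigr),
\qquad\text{and put } w=u^d/p,\text{ so that }v(w)=0.
\]
Attach numbers $\alpha_j\in\frac1d\Z$, distinct modulo $\Z$, to the rows of
a $d\times d$ matrix $Q$, and numbers $\beta_k\in\frac1d\Z$, distinct
modulo $\Z$, to its columns. The \emph{weight} of the entry $Q_{jk}$ is
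$v(Q_{jk})+\alpha_j+\beta_k$. For $Q\ne0$ let $\mu(Q)$ be the least
weight, and call the positions attaining it \emph{leading}. The positions
with a given value of $\alpha_j+\beta_k$ modulo $\Z$ form a
\emph{diagonal}. A diagonal meets each row and each column once, and all
leading positions lie on one diagonal.

Given an array of polynomials $\psi_{jk}\in\Q_p[u]$, write
$\Psi(Q)=\sum Q_{jk}\psi_{jk}$. Call the array \emph{$r$-rigid} if
$v(\psi_{jk})=\alpha_j+\beta_k$ and
\begin{equation}\label{eq:rigid}
v(\Psi(Q))=\mu(Q)
\end{equation}
for every nonzero $Q$, over every $p$-field, with at most $r$ leading
positions. We use two observations.
\begin{enumerate}
\item[(a)] Rigidity is preserved if each $\psi_{jk}$ is changed by a
polynomial of valuation greater than $\alpha_j+\beta_k$.
\item[(b)] Suppose that on each diagonal
$\psi_{jk}=p^{e_{jk}}u^{h}P_{jk}(w)$, where $h$ depends only on the
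diagonal, $e_{jk}+h/d=\alpha_j+\beta_k$, and $P_{jk}\in\Z[w]$. If any $r$
of the $P_{jk}$ on a diagonal are linearly independent modulo $p$, the
array is $r$-rigid.
\end{enumerate}
The first is the ultrametric inequality. For the second, the leading
positions contribute to $\Psi(Q)$ a monomial of valuation $\mu(Q)$ times a
combination of at most $r$ of the $P_{jk}$ with unit coefficients. This
combination is nonzero over the residue field of $\KK$, and all other
positions contribute larger valuation.

Now fix distinct nodes $z_1,\dots,z_M\in\Q_p$ and pairs
$(b_\nu,a_\nu)\in\Q_p^d\times\Q_p^d$. Their \emph{interpolation array}
consists of the polynomials $\psi_{jk}$ of degree less than $M$ with
$\psi_{jk}(z_\nu)=b_{\nu,j}a_{\nu,k}$. Thus
$\Psi(Q)(z_\nu)=b_\nu^\top Qa_\nu$.

\begin{proposition}\label{prop:reduction}
A nonzero matrix over a $p$-field has at most as many leading positions as
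its rank. Hence, if the interpolation array is $r$-rigid, the pairs form a
hitting set for rank $r$ over every $p$-field, and so do all pairs
sufficiently close to them in $\Q_p^d\times\Q_p^d$.
\end{proposition}

\begin{proof}
Let $S$ be the set of leading positions. They lie in distinct rows and
distinct columns; consider the minor on these rows and columns. Each term
of its expansion has valuation at least
$|S|\mu(Q)-\sum\alpha_j-\sum\beta_k$, with equality only for the term
supported on $S$. The minor is therefore nonzero, and
$|S|\le\operatorname{rank}Q$. If the rank is at most $r$, then
\eqref{eq:rigid} gives $\Psi(Q)\ne0$, so $\Psi(Q)$ cannot vanish at all
$M$ nodes. The last claim follows from (a), since interpolation at fixed
nodes is continuous.
\end{proof}

\subsection*{The vectors}
For $0\le j,k<d$ take $\alpha_j=1+j/d$, $\beta_k=k/d$ and
\[
\psi^0_{jk}=u^{j+k}\bigl(p+(d-1-j)u^d\bigr).
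\]
All these polynomials have degree at most $3d-3$, because the second term
is absent when $j=d-1$. Writing $j+k=h+d\varepsilon$ with $0\le h<d$, we get
\[
\psi^0_{jk}=p^{1+\varepsilon}u^hP_{jk}(w),\qquad
P_{jk}=w^\varepsilon\bigl(1+(d-1-j)w\bigr).
\]
Two positions on a diagonal have different $j$, and $p\ge d$. So their
$P_{jk}$ are not proportional modulo $p$, and $\psi^0$ is $2$-rigid by (b).

Embed $K$ in a $p$-field; for $K=\Q(i)$ the field $\Q_p$ will do. As
$p\equiv1\pmod4$, the image of $i$ lies in $\Z_p$. One of $\pi,\bar\pi$
has valuation one and the other is a unit. If $v(\pi)=1$, then
\[
\bar a_{s,j}/\bar\pi^3\equiv s^j\bigl(p+(d-1-j)s^d\bigr),\qquad
a_{s,k}/\bar\pi^3\equiv s^k\pmod{p^3}.
\]
The nodes $s=0,\dots,3d-3$ are distinct modulo $p$, so the interpolation
array of the pairs $(\bar a_s/\bar\pi^3,a_s/\bar\pi^3)$ is congruent to
$\psi^0$ modulo $p^3$. Since $\alpha_j+\beta_k<3$, it is $2$-rigid by
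(a). By Proposition~\ref{prop:reduction}, no nonzero $Q\in K^{d\times d}$
of rank at most two has $\bar a_s^\top Qa_s=0$ for all $s$. If
$v(\bar\pi)=1$, the same argument applies to the pairs
$(a_s/\pi^3,\bar a_s/\pi^3)$ and the matrix $Q^\top$. Taking
$Q=xx^*-yy^*$ proves Theorem~\ref{thm:main}, apart from the algorithm,
which is in Appendix~\ref{app:recovery}.

\subsection*{The bases}
Put $n=d+1$. The nodes will be $r+1$ fibres of the map $u\mapsto t=u^n$.
One node in each fibre will carry a zero measurement, and the other $d$
will carry a basis and its dual.

\emph{Dual families.} Take integers $\xi_{j,l}$, for $j\in\Z/n$ and
$1\le l\le r$, with $\xi_{0,l}=0$, and set
$F_j(w)=1+\sum_l\xi_{j,l}w^l$. Subscripts of $F$ are read modulo $n$. For
$0\le k\le d$ define $G_k\in\Z[[w]]$ recursively by
\begin{equation}\label{eq:G}
G_k(0)=1,\qquad [w^l]\,(F_{k+l}G_k)=0\quad(l\ge1).
\end{equation}
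The set
\[
J=\{r+1,\dots,d+1\}\cup\{2n,3n,\dots,rn\}
\]
is a complete residue system modulo $d$. For $j\in J$ and $1\le k\le d$
write $j-k=c+d\varepsilon$ with $r+1-d\le c\le r$. Then $\varepsilon\ge0$,
and we define
\begin{equation}\label{eq:P}
P_{jk}=w^\varepsilon F_jG_k\bmod w^{r+1}\ \in\Z[w].
\end{equation}

\begin{proposition}\label{prop:minors}
The integers $\xi_{j,l}$ can be chosen so that any $r$ of the polynomials
$P_{jk}$ with the same $c$ are linearly independent over $\Q$.
\end{proposition}

The proof is in Appendix~\ref{app:minors}. Fix such integers. By
Dirichlet's theorem, choose a prime $p\equiv1\pmod{4n}$ so large that
these independences hold modulo $p$ and that $K$ embeds in a $p$-field.
Fix the embedding. The field $\Q_p$ contains $i$ and the $n$th roots of
unity. With $w=u^d/p$ as before, put
\[
f_j=u^jF_j(w)\quad(j\ge0),\qquad g_k=u^{-k}G_k(w)\quad(0\le k\le d).
\]
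In particular $f_{hn}=t^h$.

Let $[f,g]$ be the part of the Laurent series $fg$ whose exponents are
divisible by $n$, viewed as a series in $t$. The exponent of $u$ in
$u^{j-k}w^l$ is divisible by $n$ exactly when $j\equiv k+l\pmod n$. Hence
\eqref{eq:G} says
\begin{equation}\label{eq:dual}
[f_j,g_k]=\delta_{jk}\qquad(0\le j,k\le d).
\end{equation}
Write $f_j=\sum_{h=0}^dC_{jh}(t)u^h$ and $g_k=\sum_{h=0}^dD_{hk}(t)u^{-h}$
for $0\le j,k\le d$. The matrix $C$ is polynomial with $C(0)=I$, and
\eqref{eq:dual} gives $D=C^{-1}$. So each $u^dg_k$ is a rational function
regular at $0$. For a polynomial $f$ and small $z\ne0$ we therefore have
\begin{equation}\label{eq:trace}
\sum_{\zeta^n=1}f(\zeta z)g_k(\zeta z)=n\,[f,g_k](z^n).
\end{equation}

\emph{Removing one node from each fibre.} Let $z_s=p^{N+s}$ for
$s=0,\dots,r$, where $N$ will be large. The polynomials $f_0,\dots,f_r$
form a basis modulo $u^{r+1}$, and $f_j\equiv0\pmod{u^{r+1}}$ for
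$j\in J$. Also $\prod_s(u-z_s)\to u^{r+1}$ as $N\to\infty$. So for large
$N$ and each $j\in J$ there is a unique polynomial
\[
\tilde f_j\in f_j+\operatorname{span}(f_0,\dots,f_r)
\quad\text{with}\quad \tilde f_j(z_0)=\dots=\tilde f_j(z_r)=0,
\]
and $\tilde f_j\to f_j$. The $\tilde f_j$ are linearly independent,
because the $f_j$ vanish to distinct orders at $0$.

Each $\tilde f_j$ is a linear combination of $f_1,\dots,f_d$ and
$1,t,\dots,t^r$. For $k\ge1$ we have $[t^h,g_k]=t^h[f_0,g_k]=0$, so
\[
T_{jk}:=[\tilde f_j,g_k]\qquad(j\in J,\ 1\le k\le d)
\]
is a constant, namely the coefficient of $f_k$ in that combination. The
matrix $T$ is invertible: a combination of the $\tilde f_j$ that pairs to
zero with $g_1,\dots,g_d$ is a polynomial in $t$ of degree at most $r$
with the $r+1$ distinct roots $z_s^n$, hence is zero. Form the $d\times d$
matrices
\[
B_s=\bigl(\tilde f_j(\zeta z_s)\bigr)_{j,\zeta},\qquad
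A_s=\bigl(g_k(\zeta z_s)\bigr)_{k,\zeta}\qquad(\zeta^n=1,\ \zeta\ne1).
\]
The term $\zeta=1$ of \eqref{eq:trace} vanishes for $f=\tilde f_j$. Therefore
\begin{equation}\label{eq:bases}
B_sA_s^\top=nT\qquad(s=0,\dots,r).
\end{equation}

\emph{Rigidity.} To each of the $n(r+1)$ nodes $z=\zeta z_s$, now
including $\zeta=1$, attach the pair $b=(\tilde f_j(z))_{j\in J}$,
$a=(z^dg_k(z))_{1\le k\le d}$. The interpolation array consists of the
remainders of $u^d\tilde f_jg_k$ modulo $Z=\prod_s(u^n-z_s^n)$. In the
monomial basis, multiplication in $\Q_p[u]/(Z)$ depends continuously on
$Z$. Moreover $Z\to u^{n(r+1)}$, and the denominator of $u^dg_k$ is a unit
modulo $u^{n(r+1)}$. So as $N\to\infty$ the array converges to
\[
\psi^0_{jk}=u^df_jg_k\bmod u^{n(r+1)}=p^\varepsilon u^{d+c}P_{jk}(w).
\]
The second equality holds because, for $r+1-d\le c\le r$, the inequality
$d+c+dl<n(r+1)$ is equivalent to $l\le r$. With $\alpha_j=j/d$ and
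$\beta_k=1-k/d$, the diagonals are indexed by $c$, and $\psi^0$ is
$r$-rigid by (b). By (a), we can fix $N$ so that the interpolation array is
$r$-rigid too.

Let $U_s\in\mathrm{GL}_d(\Q_p)$ be close to $A_s$. By \eqref{eq:bases},
$nTU_s^{-\top}$ is close to $B_s$. Use these two matrices in place of
$A_s$ and $B_s$, keeping $b=0$ at the nodes $z_s$, and apply
Proposition~\ref{prop:reduction} to $T^{-\top}Q$. We obtain neighbourhoods
$\mathcal U_s$ of $A_s$ with the following property.
\begin{itemize}
\item[$(*)$] If $U_s\in\mathcal U_s$ for all $s$, and $Q$ is a matrix of
rank at most $r$ over a $p$-field such that every $U_s^{-1}QU_s$ has zero
main diagonal, then $Q=0$.
\end{itemize}

\begin{proof}[Proof of Theorem~\ref{thm:bases}]
Let $R$ be a rational skew-symmetric matrix and $S$ a rational symmetric
one, and put $X=R+iS$. The Cayley transform $U=(I-X)(I+X)^{-1}$ is a
unitary matrix over $\Q(i)$. With real $R,S$ the same formula gives every
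unitary matrix without eigenvalue $-1$. With $R,S$ over $\Q_p$ it gives
every matrix over $\Q_p$ without eigenvalue $-1$, since $i\in\Q_p$ makes
$X$ arbitrary. Now $\Q$ is dense in $\R\times\Q_p$. So we can choose
unitary matrices $U_s$ over $\Q(i)$ that lie in $\mathcal U_s$ and are as
close as we please, in $\C^{d\times d}$, to prescribed unitary matrices.

The diagonal entries of $U_s^{-1}QU_s=U_s^*QU_s$ are the numbers
$\langle a,Qa\rangle$, for the columns $a$ of $U_s$. Thus $(*)$ proves the
first part of the theorem. Applying it with $r=2\rho$ to a difference of
two matrices of rank at most $\rho$ gives the stated consequences.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hitting}]
Choose $p$ for the given field and take rational $U_s\in\mathcal U_s$. By
$(*)$, the rows of $U_s^{-1}$, paired with the corresponding columns of
$U_s$, form a hitting set for $d\times d$ matrices. After conjugating $Q$
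we may assume $U_0=I$. The measurements for each $s$ sum to
$\operatorname{tr}Q$, so one can be dropped for each $s\ge1$. On matrices
whose last $d-d'$ columns vanish, $d-d'$ of the measurements with $s=0$
vanish identically. This leaves $(r+1)d-r-(d-d')=rd+d'-r$ pairs.
\end{proof}

\appendix

\section{The independent system}\label{app:minors}

We prove Proposition~\ref{prop:minors}. Treat the $\xi_{j,l}$, $j\ne0$, as
indeterminates. It suffices to show that each choice of $c$ and of $r$
polynomials has an $r\times r$ minor of coefficients that is a nonzero
polynomial in $\xi$; an integer point then avoids the zeros of these
finitely many minors. We use Rado's theorem \cite{Rado}: one can choose
linearly independent vectors, one from each member of a finite family of
subspaces, if for every $h$ any $h$ members span a space of dimension at
least $h$.

\emph{Rows.} Fix $c$. Each $j\in J$ determines a unique $k=k_j$, and
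$P_j:=P_{jk}$ vanishes at $w=0$ to order
$\varepsilon_j=\lceil(j-c)/d\rceil-1$. Call $j\le d+1$ \emph{short}, and
call $j=hn$ with $2\le h\le r$ \emph{long}.
\begin{itemize}
\item A short row has order $0$ or $1$, and has order $0$ if $c\ge1$.
\item The long row $hn$ has order $h$ if $h>c$, and order $h-1$ if $h\le c$.
\end{itemize}
So the long rows have distinct orders in $\{1,\dots,r\}\setminus\{c\}$,
and none shares its order with a short row.

By \eqref{eq:G}, $[w^l]G_k=-\xi_{k+l,l}$ for $1\le l\le r$, up to terms of
degree at least two in $\xi$. Also $k_j\equiv j-c+\varepsilon_j\pmod n$.
Hence the entry $[w^q]P_j$, in row $j$ and column $q\in\{0,\dots,r\}$, is
$0$ for $q<\varepsilon_j$ and $1$ for $q=\varepsilon_j$. For
$q>\varepsilon_j$ it has no constant term, and its linear part is
\begin{equation}\label{eq:linear}
\xi_{j,l}-\xi_{j+q-c,\,l},\qquad l=q-\varepsilon_j .
\end{equation}

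\emph{Columns.} Take $r$ rows; at least one of them is short. Let $E$ be the
set of orders of the long ones, and let $S_\varepsilon$ be the set of short
ones of order $\varepsilon\in\{0,1\}$. Choose sets of columns $N_\varepsilon$,
with $|N_\varepsilon|=|S_\varepsilon|$, as follows.
\begin{itemize}
\item If $c\ge1$, put $N_1=\emptyset$ and
$N_0=\{0,\dots,r\}\setminus(E\cup\{c\})$.
\item If $c\le0$, the set $\{1,\dots,r\}\setminus E$ contains $1$ and has
$|S_0|+|S_1|$ elements. Let $N_1$ consist of its $|S_1|$ smallest
elements. If $S_0\neq\emptyset$, let $N_0$ consist of $0$ and the next
$|S_0|-1$ elements; otherwise $N_0=\emptyset$.
\end{itemize}
In both cases $\varepsilon\in N_\varepsilon$ whenever
$S_\varepsilon\ne\emptyset$. Put
$N'_\varepsilon=N_\varepsilon\setminus\{\varepsilon\}$ and
$N'=N'_0\cup N'_1$. Give $q\in N'_\varepsilon$ the label
$l(q)=q-\varepsilon$. The labels are positive and strictly increasing in
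$q$. The shifts $q-c$, for $q\in N'$, are distinct and nonzero modulo $n$.

\emph{The minor.} Let $\Delta$ be the minor on the columns
$E\cup N_0\cup N_1$. Its entries in the columns $N'$ have no constant
term. So, in the part of $\Delta$ of degree $|N'|$, each column of $N'$
contributes a linear part and every other column contributes a constant. In
particular the long rows are matched with $E$, and, if
$S_\varepsilon\neq\emptyset$, column $\varepsilon$ is matched with a row of
$S_\varepsilon$.

Within this part, keep the monomials that contain one variable
$\xi_{\cdot,l}$ for each label $l$. By \eqref{eq:linear}, column $q$
contributes a variable with second index $q$ or $q-1$. These indices are
distinct, so they increase with $q$, and so the index at $q$ is $l(q)$.
Thus the columns of $N'_\varepsilon$ are matched with rows of
$S_\varepsilon$. The monomials kept therefore sum to $\pm\Delta_0\Delta_1$,
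where $\Delta_\varepsilon$ is the determinant with rows
$j\in S_\varepsilon$ whose columns are the all-ones vector $\mathbf1$ and
\[
\bigl(\xi_{j,l(q)}-\xi_{j+q-c,\,l(q)}\bigr)_{j\in S_\varepsilon},
\qquad q\in N'_\varepsilon .
\]
(An empty determinant is $1$.)

It remains to show $\Delta_\varepsilon\ne0$. View $S=S_\varepsilon$ as a
subset of $\Z/n$. Different columns involve different variables, and
column $q$ ranges over the space
\[
V_q=\bigl\{(y_j-y_{j+q-c})_{j\in S}:\ y\in\Q^{\Z/n}\bigr\};
\]
the normalization $y_0=0$ does not change these differences. Let
$\emptyset\ne M\subset N'_\varepsilon$, put $V=\sum_{q\in M}V_q$, and let
$H\subset\Z/n$ be the subgroup generated by the shifts $q-c$, $q\in M$.
Then $|H|\ge|M|+1$. A vector of $\Q^S$, extended by zero to $\Z/n$, is
orthogonal to $V$ exactly when it is $H$-invariant. So
$\dim V=|S|-\gamma$, where $\gamma$ counts the cosets of $H$ contained in $S$.

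If $\gamma=0$, the image of $V$ in $\Q^S/\Q\mathbf1$ has dimension
$|S|-1\ge|M|$. If $\gamma\ge1$, then $\mathbf1\notin V$, and the image has
dimension $|S|-\gamma\ge\gamma(|H|-1)\ge|M|$. Rado's theorem now gives
columns that are independent modulo $\mathbf1$, so
$\Delta_\varepsilon\ne0$. \qed

\section{The recovery algorithm}\label{app:recovery}

Embed $\Q(i)$ in $\Q_p$ with $v(\pi)=1$, and use the $2$-rigid array
attached to \eqref{eq:frame}. For $Q=xx^*$, interpolating the intensities
gives $\Psi(Q)$ exactly. If it is zero, then $x=0$. Otherwise $Q$ has one
leading position $(j_0,k_0)$, of weight $\mu=v(\Psi(Q))$.

\emph{The first digit.} Try the $d(p-1)$ matrices $D$ having a single
nonzero entry, of weight $\mu$, equal to a base-$p$ digit times a power of
$p$. The matrix $Q-D$ has at most two entries of weight $\mu$ and none of
smaller weight. By \eqref{eq:rigid}, $v(\Psi(Q-D))>\mu$ holds exactly when
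$D$ has the correct position and digit. Start with $Q'=D$ for this $D$.

\emph{Further digits.} Call row $j_0$ together with column $k_0$ the
\emph{cross}. We store $Q'$ on the cross and complete it to a rank-one
matrix by
\[
Q'_{jk}=Q'_{jk_0}Q'_{j_0k}/Q'_{j_0k_0};
\]
$Q$ satisfies the same formula. Suppose $Q'\ne Q$, and let $\nu>\mu$ be the
least weight of $Q-Q'$ on the cross. In both $Q$ and $Q'$, the entry at
$(j_0,k_0)$ has weight $\mu$ and the other cross entries have larger
weight. Changing the three factors in the formula one at a time shows that
all entries of $Q-Q'$ off the cross have weight greater than $\nu$.

Hence $\nu=v(\Psi(Q)-\Psi(Q'))$ is known. The leading positions of
$Q-Q'$ are among the at most two points where the diagonal determined by
$\nu$ meets the cross. Try the at most $p^2$ corrections $D$ consisting of
digits of weight $\nu$ at these points. By \eqref{eq:rigid}, only the correct
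one gives $v(\Psi(Q-Q'-D))>\nu$. Adding it to the cross raises $\nu$ by at
least $1/d$.

\emph{Termination.} After $dN$ steps, all entries of $Q$ are known modulo
$p^{\lfloor\mu\rfloor+N-3}$. So are the rational numbers
\[
\operatorname{Re}Q_{jk}=\frac{Q_{jk}+Q_{kj}}2,\qquad
\operatorname{Im}Q_{jk}=\frac{Q_{jk}-Q_{kj}}{2i}.
\]
After scaling by $p^{3-\lfloor\mu\rfloor}$ they are $p$-adic integers.
Rational reconstruction \cite[\S5.10]{GG} recovers them once $N$ exceeds a
constant multiple of the bit size of $Q$. Double $N$ until the reconstructed
matrix has rank one and reproduces the data; by
Proposition~\ref{prop:reduction} it then equals $Q$. The stored entries have
$O((N+|\mu|)\log p)$ bits, so the running time is polynomial in $p$ and the
bit size of $x$. \qed

\end{document}
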